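# Normal cones and strict monotonicity: a sharp regularity threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct two continuous monotone preferences with $C^\infty$ indifference surfaces that have the same Clarke normal cone at every bundle, although only one of them is strictly monotone. The surfaces can be taken in any non-quasianalytic Denjoy–Carleman class, while the marginal prices have any prescribed concave non-Osgood modulus of continuity. Neither restriction can be removed. In particular, among continuous monotone preferences on the open orthant with real analytic indifference surfaces, normal cones determine the preference and give an explicit test of strict monotonicity. For strictly monotone convex preferences, the same threshold governs recoverability from demand.

*Keywords:* Normal cone; Strict monotonicity; Quasianalytic classes; Recoverability

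## 1. Introduction

In this paper we determine how far the normal cone characterization of free disposal can be carried over to strict monotonicity. Jofré and Rivera Cayupi (2006) show that a closed epilipschitzian set satisfies free disposal exactly when its Clarke normals are nonnegative.[^1] Applied to upper contour sets, their theorem characterizes weak monotonicity. They announce a characterization of strict monotonicity as well, but their sign condition does not provide one, since the utility function $u(x)=x_2$ satisfies it. Is there a finer condition on the cones that does?

Theorem 3.1 shows that there is none, even when indifference surfaces are $C^\infty$. Two preferences can have indifference surfaces with the same Taylor expansion at every bundle and still disagree about strict monotonicity. The theorem also says exactly how regular such a pair can be, on two scales at once: the smoothness of each surface, and the modulus of continuity of the normal.

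The obstruction on the first scale is a uniqueness result. Two continuous monotone preferences with real analytic indifference surfaces and the same normal cones coincide, and this remains true in every quasianalytic class. Nothing is assumed about how the normal varies from one surface to another, and the differential equations it defines may have many solutions through a point. Proposition 3.1 treats preferences with kinks and a locally Lipschitz utility function. For these, normal cones determine strict monotonicity with two goods, but not with three or more.

The closest earlier results concern recoverability and foliations. Mas-Colell (1977) found distinct convex preferences with the same demand, and restored uniqueness under Lipschitz conditions.[^2] Bonatti and Franks (2004) built a Hölder vector field in the plane tangent to many foliations, with leaves of any prescribed finite smoothness. Our example borrows their device of varying the time that solutions spend on a Cantor set. Part (b) of Theorem 3.1 rests on Osgood's classical theorem and is included to complete the picture. To our knowledge, parts (a) and (c) are new.

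[^1]: Jofré and Jourani (2015) treat infinite dimensional commodity spaces. For nonconvex production sets, Bonnisseau and Crettez (2007) give a sufficient condition for efficiency in terms of marginal prices.

[^2]: See Hosoya (2020) for later work on income-Lipschitzian demand, and De Pascale and Pegon (2026) for the existence of a convex preference admitting prescribed normals.

## 2. Preliminaries

Let $n\ge2$ and $X=\mathbb R^n_{++}$. We write $e_1,\dots,e_n$ for the unit vectors and $e$ for their sum. Intervals and segments always have positive length.

A *preference* is a complete, transitive and continuous relation $\succeq$ on $X$ that is monotone, in the sense that $x\gg y$ implies $x\succ y$. It is *strictly monotone* if $x\geq y$ and $x\ne y$ imply $x\succ y$. The relation $x\sim u(x)e$ defines a continuous utility function $u$. Each indifference surface meets each ray from the origin in $X$ exactly once, at a point depending continuously on the ray. Indifference surfaces are therefore connected.

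Put $R(x)=\{y\in X\mid y\succeq x\}$ and let $N(x)=N_c(R(x),x)$ be the normal cone of Clarke (1983). Boundary points of $R(x)$ in $X$ are indifferent to $x$, so the map $N$ lists the normal cones to all upper contour sets at all such points. We say that normal cones *determine* strict monotonicity in a class of preferences if two members with the same map $N$ are either both strictly monotone or both not. Any characterization in terms of $N$ requires this.

Define the compensation $G_x(z)$ by
$$x+z+G_x(z)e\sim x .$$
It is a continuous function on an open neighborhood of $0$ in $\mathbb R^n$. We say that the indifference surfaces are of a given smoothness class if every $G_x$ is. When they are $C^1$, the *marginal price* $\nu(x)=-\nabla G_x(0)$ satisfies
$$\nu(x)\ge0,\qquad \nu(x)\cdot e=1,\qquad N(x)=-\mathbb R_+\nu(x).$$
Thus $N$ and $\nu$ carry the same information.

The *section* through $x\in X$ in the direction $w\in\mathbb R^n$ is the map $(s,t)\mapsto x+sw+te$, restricted to the preimage of $X$. Its *indifference curves* are the level sets of $U(s,t)=u(x+sw+te)$. If $(s_0,t_0)$ corresponds to the bundle $y$, the curve through it is $t=t_0+G_y((s-s_0)w)$. For $C^1$ surfaces, these curves solve
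$$t'=F(s,t),\qquad F(s,t)=-\nu(x+sw+te)\cdot w. \tag{1}$$
The function $U$ is continuous and strictly increasing in $t$. Hence, if one curve is defined over a compact interval, so are the curves at nearby utility levels, and they depend continuously on the level, uniformly on that interval.

A *weight sequence* is a positive sequence $M=(M_k)_{k\ge0}$ with $M_0=1$ such that $M_k/k!$ is logarithmically convex. The Denjoy–Carleman class $C^M$ consists of the smooth functions whose derivatives of order $k$ are locally bounded by $C^{k+1}M_k$, with $C$ independent of $k$. It is a vector space, contains the real analytic functions and is stable under composition (Bierstone and Milman, 2004). We call $M$ *quasianalytic* if $\sum_k M_k/M_{k+1}=\infty$. The sequence $k!$, which gives the analytic functions, is quasianalytic. The Gevrey sequences $(k!)^\gamma$, $\gamma>1$, are not.

A *modulus* is a continuous, increasing, concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. It is *Osgood* if $\int_0^1dr/\omega(r)=\infty$. We call $\nu$ *$\omega$-continuous* if locally $\|\nu(x)-\nu(y)\|\le C\omega(\|x-y\|)$.

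We use three classical facts. The first two are in Hörmander (1983, Section 1.3), and the third is in Hartman (1964, Chap. III).

* **(F1)** If $M$ is quasianalytic, a $C^M$ function on an interval that vanishes to infinite order at a point is identically zero.
* **(F2)** If $a_0\ge a_1\ge\dots>0$ and $a=\sum_j a_j<\infty$, there is a smooth $\chi\geq 0$ supported in $[0,a]$, with integral one, such that $|\chi^{(k)}|\le 2^k/(a_0\cdots a_k)$ for all $k$.
* **(F3)** If $\omega$ is Osgood, $F$ is continuous and $|F(s,t)-F(s,\tilde t)|\le C\omega(|t-\tilde t|)$, then solutions of $t'=F(s,t)$ through a given point are locally unique.

## 3. Main result

For a preference with $C^1$ indifference surfaces, consider the following condition on its normal cones.

**(S)** For each good $i$, every segment in $X$ parallel to $e_i$ contains a segment $S$ for which there are $\alpha\in(0,1)$ and $\delta_0>0$ such that
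$$\nu_i(x+\delta e)\ge\delta^\alpha\qquad\text{for all } x\in S,\ 0<\delta\le\delta_0 .$$

This allows the marginal price of a good to vanish along a whole segment in the direction of that good, provided it grows fast enough away from it.

**Theorem 3.1.** *Let $n\geq 2$, let $M$ be a weight sequence and let $\omega$ be a modulus.*

*(a) Suppose that $M$ is quasianalytic. Two preferences with $C^M$ indifference surfaces and the same normal cones coincide. Such a preference is strictly monotone if and only if it satisfies (S).*

*(b) Suppose that $\omega$ is Osgood. Both conclusions hold for preferences with $C^1$ indifference surfaces and an $\omega$-continuous marginal price.*

*(c) Suppose that $M$ is not quasianalytic and $\omega$ is not Osgood. There are two preferences with $C^M$ indifference surfaces and the same $\omega$-continuous marginal price such that the first is strictly monotone and the second is not. Moreover, their indifference surfaces through each bundle have contact of infinite order there.*

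*Consequently, among preferences with $C^M$ indifference surfaces and an $\omega$-continuous marginal price, normal cones determine strict monotonicity if and only if*
$$\sum_k\frac{M_k}{M_{k+1}}=\infty\qquad\text{or}\qquad\int_0^1\frac{dr}{\omega(r)}=\infty .$$

Part (a) requires a way to recognize the indifference curves among the solutions of (1). In a given section, call a $C^1$ function $\varphi$ *repelling* on a compact interval $J$ if there are $\sigma\in\{-1,1\}$, $\alpha\in(0,1)$ and $\delta_0>0$ such that
$$\sigma\big[F(s,\varphi(s)+\delta)-\varphi'(s)\big]\ge\delta^\alpha\qquad\text{for all } s\in J,\ 0<\delta\le\delta_0 . \tag{2}$$
This property depends on the preference only through its normal cones. The first two lemmas show that it does the job. The third contains the construction for part (c).

**Lemma 3.1.** *If the indifference surfaces are $C^1$, an indifference curve is not repelling on any interval.*

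**Proof.** Suppose that an indifference curve $\varphi$ satisfies (2). For any $\delta\in(0,\delta_0]$, a slightly higher utility level gives an indifference curve $\psi$ such that $d=\psi-\varphi$ satisfies $0<d<\delta$ on $J$. By (1) and (2), $\sigma d'\ge d^\alpha$, that is, $\sigma(d^{1-\alpha})'\ge1-\alpha$. Integration over $J$ yields $\delta^{1-\alpha}\ge(1-\alpha)|J|$, which is false for small $\delta$. □

**Lemma 3.2.** *Let $M$ be quasianalytic and let the indifference surfaces be $C^M$. Fix a section and a $C^M$ function $\varphi$ defined near $0$, with $\varphi(0)=0$. Then either $\varphi$ agrees with an indifference curve near $0$, or every neighborhood of $0$ contains an interval on which $\varphi$ is repelling.*

**Proof.** Suppose that the first alternative fails. Let $g_r$ be the indifference curve through $(r,\varphi(r))$. In the given neighborhood choose a compact interval $I$ around $0$, so small that $g_r$ is defined over $I$ for every $r\in I$. Put $h_r=g_r-\varphi$. Then $h_r(r)=0$, and $r\mapsto h_r$ is continuous for uniform convergence on $I$. By (F1), no $h_r$ vanishes to infinite order at $r$.

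For integers $k,m\ge1$ and $\sigma=\pm1$, let $A_{k,m,\sigma}$ be the set of $r\in I$ such that
$$\max_{j\le k+1}\ \max_I|h_r^{(j)}|\le m,\qquad h_r^{(j)}(r)=0\ \text{ for } j<k,\qquad \sigma h_r^{(k)}(r)\ge\frac1m .$$
These sets cover $I$. Each of them is closed. Indeed, if $r_l\to r$ with $r_l\in A_{k,m,\sigma}$, the Arzelà–Ascoli theorem gives $h_{r_l}\to h_r$ in $C^k(I)$, and the bound on the next derivative passes to the limit as a Lipschitz bound.

By Baire's theorem, some $A_{k,m,\sigma}$ contains a compact interval $I'$, which we take of length at most $1/(2m^2)$. For $r,s\in I'$ we then have $1/(2m)\le\sigma h_r^{(k)}(s)\le m$. Taylor's formula gives
$$h_r(s)=\sigma\theta\,\frac{(s-r)^k}{k!},\qquad h_r'(s)=\sigma\tilde\theta\,\frac{(s-r)^{k-1}}{(k-1)!}, \tag{3}$$
where $\theta,\tilde\theta\in[1/(2m),m]$ depend on $r$ and $s$.

The sign of $h_r(s)$ is that of $U(r,\varphi(r))-U(s,\varphi(s))$. It therefore changes when $r$ and $s$ are exchanged, so (3) forces $k$ to be odd.

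Let $J$ be the middle third of $I'$ and let $s\in J$. By (3), the continuous function $r\mapsto h_r(s)$ has opposite signs at the two ends of $I'$, with absolute values at least some $\delta_0>0$ independent of $s$. Thus, for $0<\delta\le\delta_0$, there is $r\in I'$ with $h_r(s)=\delta$. By (3) again, $|s-r|\ge(k!\,\delta/m)^{1/k}$. The point $(s,\varphi(s)+\delta)$ lies on $g_r$, and $k-1$ is even, so
$$\sigma\big[F(s,\varphi(s)+\delta)-\varphi'(s)\big]=\sigma h_r'(s)\ge c\,\delta^{1-1/k},$$
with $c>0$ depending only on $k$ and $m$. Taking $\alpha\in(1-1/k,1)$ and decreasing $\delta_0$ gives (2). □

**Lemma 3.3.** *Suppose that $M$ is not quasianalytic and $\omega$ is not Osgood. There exist $H>0$, a function $f:\mathbb R\to[0,1/2]$ with $|f(y)-f(\tilde y)|\le\omega(|y-\tilde y|)$, and two families $\mathcal G_1,\mathcal G_2$ of $C^M$ functions on $\mathbb R$ such that:*

1. *every $g\in\mathcal G_1\cup\mathcal G_2$ satisfies $g'=f(g)$ and $|g''|\le1$;*
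2. *the graphs of each family partition $\mathbb R^2$, and the two graphs through any point have contact of infinite order there;*
3. *all members of $\mathcal G_1$ are strictly increasing, while $\mathcal G_2$ contains the constants $mH$, $m\in\mathbb Z$.*

**Proof.** We begin with a single step. Given $\varepsilon>0$, we claim that there are $\ell\in(0,\varepsilon]$, $h>0$ and a smooth function $\beta$, equal to $0$ on $(-\infty,0]$ and to $h$ on $[\ell,\infty)$, with $\beta'>0$ on $(0,\ell)$ and
$$|\beta^{(k)}|\le\varepsilon M_k\quad(k\ge0),\qquad|\beta'(s)-\beta'(r)|\le\omega(|\beta(s)-\beta(r)|). \tag{4}$$

Choose $h_0>0$ so small that $T=2\int_0^{h_0/2}dr/\omega(r)\le\varepsilon/2$. The equation $y'=\omega(\min\{y,h_0-y\})$ has a $C^1$ solution $\beta_0$ that equals $0$ until time $0$, increases strictly on $[0,T]$, and equals $h_0$ afterwards. Since $\omega$ is increasing and subadditive, $\beta_0$ satisfies the second inequality in (4).

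Apply (F2) with $a_0=\eta$ and $a_j=\min\{\eta,2M_{j-1}/M_j\}$ for $j\ge1$. This sequence is nonincreasing, and its sum tends to $0$ with $\eta$. For small $\eta$ we obtain $\chi$ supported in $[0,T/2]$ with $|\chi^{(k)}|\le CM_k$, where $C$ does not depend on $k$.

The convolution $\tilde\beta=\beta_0*\chi$ satisfies $|\tilde\beta^{(k)}|\le C'M_k$. Its derivative is positive exactly on $(0,T)+\{\chi>0\}$, which is an open interval of length at most $\varepsilon$. For $s>r$, the monotonicity of $\beta_0$ and Jensen's inequality give
$$|\tilde\beta'(s)-\tilde\beta'(r)|\le\int\omega\big(\beta_0(s-\tau)-\beta_0(r-\tau)\big)\chi(\tau)\,d\tau\le\omega\big(\tilde\beta(s)-\tilde\beta(r)\big).$$
This inequality survives multiplication of $\tilde\beta$ by $\theta\in(0,1]$, because $\theta\omega(y)\le\omega(\theta y)$. A small multiple of a translate of $\tilde\beta$ proves the claim.

We now arrange countably many steps in the order of the rationals. Fix $\varepsilon_0>0$ with $\varepsilon_0\max\{M_1,M_2\}\le1/2$. For $j\ge1$, let $\beta_j,\ell_j,h_j$ be given by the claim with $\varepsilon=2^{-j}\varepsilon_0$. Let $(q_j)$ enumerate $\mathbb Q\cap(0,1)$, and put
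$$H=\sum_jh_j,\qquad y_j=\sum_{q_i<q_j}h_i .$$
The intervals $(y_j,y_j+h_j)$ are disjoint. Define $f$ on them by $f(y_j+\beta_j(s))=\beta_j'(s)$. Set $f=0$ on the rest of $[0,H]$ and extend it with period $H$.

By (4), $0\le f\le1/2$, and $f$ has modulus $\omega$ on the closure of each of these intervals, at whose ends it vanishes. If $y$ and $\tilde y$ do not lie in a common interval or periodic copy of one, then $f(y)$ and $f(\tilde y)$ both belong to $[0,\omega(|y-\tilde y|)]$. So $f$ has modulus $\omega$ on $\mathbb R$.

For a continuous, strictly increasing $\kappa:(0,1)\to\mathbb R$, define
$$s_j=\kappa(q_j)+\sum_{q_i<q_j}\ell_i,\qquad b_\kappa(s)=\sum_j\beta_j(s-s_j).$$
The series converges uniformly with all its derivatives, and $|b_\kappa^{(k)}|\le\varepsilon_0M_k$. The intervals $I_j=(s_j,s_j+\ell_j)$ are the jumps of the strictly increasing function $q\mapsto\kappa(q)+\sum_{q_i<q}\ell_i$. They are therefore disjoint and ordered like the $q_j$, and their union is dense in
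$$\Lambda_\kappa=\Big(\kappa(0^+),\ \kappa(1^-)+\sum_j\ell_j\Big).$$
Hence $b_\kappa$ is a strictly increasing map of $\Lambda_\kappa$ onto $(0,H)$.

On $I_j$ we have $b_\kappa(s)=y_j+\beta_j(s-s_j)$. At a point outside all the $I_j$, every derivative of $b_\kappa$ vanishes, and its value lies in none of the intervals $(y_j,y_j+h_j)$. Thus $b_\kappa'=f(b_\kappa)$ for every choice of $\kappa$. In fact, all derivatives of $b_\kappa$ at a point are determined by its value there, independently of $\kappa$.

For $\kappa(q)=q$, the interval $\Lambda_\kappa=(0,L)$ is bounded. Extend the restriction of $b_\kappa$ to $[0,L]$ by the rule $b(s+L)=b(s)+H$. This gives a smooth increasing bijection of $\mathbb R$ with the same bounds on its derivatives. Let $\mathcal G_1$ consist of its translates $b(\cdot-c)$, $c\in\mathbb R$.

For $\kappa(q)=\log(q/(1-q))$ we have $\Lambda_\kappa=\mathbb R$. Let $\mathcal G_2$ consist of the constants $mH$ and the functions $mH+b_\kappa(\cdot-c)$, with $m\in\mathbb Z$ and $c\in\mathbb R$. These two families have the stated properties. □

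**Proof of Theorem 3.1.** Observe first that (S) implies strict monotonicity whenever the surfaces are $C^1$. Indeed, if the preference is not strictly monotone, some segment parallel to some $e_i$ lies in an indifference surface. In the section through its midpoint in the direction $e_i$, this segment is the indifference curve $\varphi=0$, and $F=-\nu_i$. Condition (S) would make $\varphi$ repelling on an interval, contrary to Lemma 3.1.

(a) Let the preference be strictly monotone, and take a segment parallel to $e_i$. Apply Lemma 3.2 to $\varphi=0$ in the section just described. Strict monotonicity excludes the first alternative. In the second, $\sigma=-1$ because $F\le0$. This is (S).

Now let $\succeq_1$ and $\succeq_2$ have $C^M$ surfaces and the same normal cones. Denote their utility functions by $u_1,u_2$, and the compensation functions of $\succeq_2$ by $G^2_x$. In each section they have the same $F$. By Lemma 3.1 applied to $\succeq_2$, the function $\varphi(s)=G^2_x(sw)$ is nowhere repelling. By Lemma 3.2 applied to $\succeq_1$, it is an indifference curve of $\succeq_1$ near $0$.

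Since $x$ and $w$ are arbitrary, the function $z\mapsto u_1(x+z+G_x^2(z)e)$ is locally constant along every line in its domain. It is therefore constant on a ball around $0$. Thus $u_1$ is locally constant on each indifference surface of $\succeq_2$, and constant on it by connectedness. It follows that $u_1(x)=u_1(u_2(x)e)=u_2(x)$ for all $x$.

(b) By (F3), equation (1) has locally unique solutions. Two preferences with the same $\nu$ therefore have locally the same indifference curves, and the preceding paragraph shows that they coincide. If $\nu_i$ vanishes on a segment parallel to $e_i$, that segment solves (1), so it is an indifference curve. Under strict monotonicity, every such segment thus contains a point where $\nu_i>0$, and (S) follows from the continuity of $\nu$.

(c) Take the families of Lemma 3.3. For $k=1,2$, put $U_k(s,y)=g(0)$, where $g$ is the member of $\mathcal G_k$ with $g(s)=y$. Graphs in one family do not cross, so $U_k(s,y)-g(0)$ has the sign of $y-g(s)$ for every $g\in\mathcal G_k$. In particular, $U_k$ is continuous. Let $\succeq_k$ be represented by $U_k(s(x),t(x))$, where
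$$t(x)=\frac{x_2+\dots+x_n}{n-1},\qquad s(x)=t(x)-x_1 .$$

The indifference surfaces are the zero sets in $X$ of the functions $\Phi_g(x)=t(x)-g(s(x))$, $g\in\mathcal G_k$, and better bundles lie on the side $\Phi_g>0$. We have
$$\partial_1\Phi_g=g'\ge0,\qquad\partial_i\Phi_g=\frac{1-g'}{n-1}>0\quad(i\ge2),$$
so both relations are monotone. Since $\Phi_g(x+\lambda e)=\Phi_g(x)+\lambda$, we get $G_x(z)=-\Phi_g(x+z)$ when $\Phi_g(x)=0$. Hence the surfaces are $C^M$, and the two surfaces through $x$ have contact of infinite order. On $\{\Phi_g=0\}$ we have $g'(s(x))=f(t(x))$, so both preferences have the $\omega$-continuous marginal price
$$\nu_1(x)=f(t(x)),\qquad \nu_i(x)=\frac{1-f(t(x))}{n-1}\quad(i\ge 2).$$

For $g\in\mathcal G_1$, the function $\Phi_g$ is strictly increasing in every variable, so $\succeq_1$ is strictly monotone. For $\succeq_2$, each set $\{x\in X\mid t(x)=mH\}$, $m\ge1$, is an indifference surface, and on it no additional amount of good 1 is an improvement. □

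**Remark 3.1.** Because the surfaces in (c) are smooth, the example is unaffected if Clarke's cone is replaced by the proximal, Fréchet or limiting normal cone. Because the contact is of infinite order, adding curvatures or higher derivatives to the data does not help either.

**Remark 3.2.** In (a), condition (S) cannot be replaced by the simpler requirement that $\nu_i$ vanish identically on no segment parallel to $e_i$. Repeat the construction in (c) with the translates of $g(s)=(s-\sin s)/4$. The resulting preference is strictly monotone and has analytic indifference surfaces. Yet $\nu_1$ vanishes on the hyperplane $t(x)=\pi/2$, and is of order $\delta^{2/3}$ at distance $\delta$ from it.

If kinks are allowed, it is natural to impose regularity on the utility function instead. The answer then depends on the number of goods.

**Proposition 3.1.** *Among preferences that admit a locally Lipschitz utility function, normal cones determine strict monotonicity if and only if $n=2$.*

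**Proof.** Let $n=2$. We show that strict monotonicity fails exactly when, for some $i$, the inclusion $N(x)\subseteq\{p\mid p_i=0\}$ holds along a segment parallel to $e_i$. If strict monotonicity fails, such a segment lies in an indifference curve. Near its inner points $R(x)$ is a half-plane, which gives the inclusion.

Conversely, the inclusion makes $-e_i$ a Clarke tangent to $R(x)$ at each point $x$ of the segment. A locally Lipschitz utility function $u$ then satisfies $u(x)\ge u(x-se_i)\ge u(x)-o(s)$ as $s\to0^+$. Its left derivative along the segment vanishes, so it is constant there.

Let $n\ge3$ and $K=[0,1]^{n-1}$. Suppose that $v:\mathbb R^{n-1}\to\mathbb R$ is Lipschitz with Clarke subdifferential $K$ at every point. The utility function $v(x_1,\dots,x_{n-1})+x_n$ then has $N(x)=-\mathbb R_+(K\times\{1\})$ for all $x$ (Clarke, 1983, Section 2.4). We need two such functions, only one of them strictly increasing in every variable.

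The first is the standard example $v(z)=\sum_i\int_0^{z_i}\mathbf 1_A$, where $A\subseteq\mathbb R$ and its complement both have positive measure in every interval.

For the second, we adapt the category argument of Borwein and Wang (2000). Let $\mathcal V$ be the set of Lipschitz functions with gradient in $K$ almost everywhere that vanish on the line $\{(s,1,\dots,1)\mid s\in\mathbb R\}$. It is completely metrizable for locally uniform convergence. With $r=\sum_{i\ge2}(z_i-1)$, it contains
$$v_0(z)=\frac r2+\frac{r^2\tanh z_1}{4(1+r^2)},$$
whose gradient is interior to $K$ when $r\ne0$.

Let $\rho(w)=\sum_i\max\{w_i,0\}$ be the support function of $K$. Fix a closed ball $B\subseteq\{r\ne0\}$, a vector $w\neq0$ and an integer $k\geq 1$. Consider the open set of those $v\in\mathcal V$ such that
$$v(y)-v(y-sw)>s\big(\rho(w)-1/k\big)\quad\text{for some } s>0 \text{ and } y \text{ with } y,\,y-sw\in B .$$

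This set is dense. Given $v\in\mathcal V$, take $\tilde v=(1-\theta)v+\theta v_0$ with small $\theta>0$, and let $y$ be the center of $B$. There is $c>0$ such that $\tilde v(y)-\tilde v(z)\le\rho(y-z)-c\|y-z\|$ for $z\in B$. On $B$, replace $\tilde v(z)$ by
$$\max\{\tilde v(z),\ \tilde v(y)+\eta-\rho(y-z)\}.$$
This changes $\tilde v$ by at most $\eta$, and only within distance $\eta/c$ of $y$. For small $\eta>0$ the new function belongs to $\mathcal V$. Near $y$ it equals the second term, so it satisfies the required inequality.

By Baire's theorem, some $v\in\mathcal V$ belongs to all these sets, for all rational $B$ and $w$ and all $k$. Its Clarke directional derivative is $\rho$ at every point, so its subdifferential is always $K$. It is constant on a line parallel to the first axis, as required. □

## 4. Application to economics

For convex preferences, normal cones can be observed in the market. Given $p\gg0$ and $m>0$, let the demand $D(p,m)$ be the set, possibly empty, of best elements of $\{x\in X\mid p\cdot x\le m\}$. The threshold of Theorem 3.1 also decides when demand identifies the consumer.

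**Proposition 4.1.** *Among strictly monotone convex preferences with $C^M$ indifference surfaces and an $\omega$-continuous marginal price, demand determines the preference if and only if $M$ is quasianalytic or $\omega$ is Osgood. When $M$ is quasianalytic, the assumption on the marginal price can be dropped.*

**Proof.** By convexity and continuity, $y\succ x$ implies $\nu(x)\cdot y>\nu(x)\cdot x$. Strict monotonicity then gives $\nu(x)\gg0$. Conversely, if $x$ is demanded at prices $p$, the budget is exhausted and $-p\in N(x)$. Hence
$$D(p,m)=\{x\in X\mid p\cdot x=m,\ \nu(x)=p/(p\cdot e)\}.$$
Two such preferences therefore have the same demand exactly when they have the same normal cones. Sufficiency follows from Theorem 3.1(a) and (b).

For necessity, take $f$, $\mathcal G_1$ and $\mathcal G_2$ from Lemma 3.3, and $U_1,U_2$ from the proof of Theorem 3.1(c). Write $x=z+\lambda e$ with $z\cdot e=0$, and put
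$$Q(z)=\frac{\sqrt{1+\|z\|^2}}{2n},\qquad\xi(z)=\exp(-\|z\|^2).$$
Let $\succeq_k$ be represented by $U_k\big(\xi(z),(\lambda-Q(z))/\varepsilon\big)$. Its upper contour sets are
$$\{x\in X\mid\lambda\ge\Gamma_g(z)\},\qquad\Gamma_g=Q+\varepsilon\,g\circ\xi,\quad g\in\mathcal G_k ,$$
and each $\Gamma_g$ is of class $C^M$.

The eigenvalues of the Hessian of $Q$ are at least $(1+\|z\|^2)^{-3/2}/(2n)$. The Hessian of $g\circ\xi$ has norm at most $6(1+\|z\|^2)\xi(z)$, and its gradient has norm at most $1$. We can therefore choose $\varepsilon>0$, independently of $g$, so that $\Gamma_g$ has a positive definite Hessian and $\|\nabla\Gamma_g\|<1/n$ everywhere. Both preferences are then strictly convex. They are strictly monotone because
$$\partial_i\big(\lambda-\Gamma_g(z)\big)=\frac1n-\nabla\Gamma_g(z)\cdot\Big(e_i-\frac en\Big)>0 .$$

On the surface $\lambda=\Gamma_g(z)$ we have
$$\nabla\Gamma_g(z)=\nabla Q(z)+\varepsilon f\Big(\frac{\lambda-Q(z)}{\varepsilon}\Big)\nabla\xi(z),$$
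which does not depend on the family. So the two preferences have the same $\omega$-continuous marginal price, and the same demand. They are distinct: near $z=0$, the surface $\lambda=Q(z)$ lies in $X$ and is an indifference surface of $\succeq_2$ but not of $\succeq_1$. □

**Remark 4.1.** The quasianalytic case reaches preferences for which the usual argument, based on uniqueness of solutions of a differential equation, is unavailable. With the translates of $(s-\sin s)/4$, the last construction gives a strictly convex preference with analytic indifference surfaces. The surface $\lambda=Q(z)$ is tangent to an indifference surface at each of its points in $X$ without being one. Demand nevertheless identifies this preference among the strictly monotone convex preferences with analytic indifference surfaces.

**Remark 4.2.** The uniqueness statements in Theorem 3.1(a) and Proposition 4.1 assume that both preferences have $C^M$ surfaces. We do not know whether it suffices that one of the two has analytic surfaces.
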